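# Delay at unsignalized intersections with a given gap acceptance curve

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers a priority intersection with Poisson traffic on both roads, where a crossing car uses its entire critical headway. A roadside observer does not see critical headways, but can measure the *acceptance curve*: the fraction of the gaps of each length that are accepted. What does this curve say about congestion if the drivers may follow any rule that starts afresh in each busy period? It fixes the capacity, but not the delay. For three levels of driver information we find the best behavior with a given curve, in the sense of a stochastic order. In each case it is a form of impatience, determined by a single equation. For a curve that is not a single step, and with the rule tuned to the load $\rho$, the minimal mean queue is of order $1/(1-\rho)$ if drivers know only their own attempts. It is of order $\log(1/(1-\rho))$ if they also know how long they have queued. If they see the cars behind them and the curve has an exponential tail, it is of order $\log\log(1/(1-\rho))$. We also study the worst case. In particular, drivers who know only their own attempts wait on average at most twice as long as consistent drivers with the same curve, and the factor two is sharp.

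## I. Introduction

At an unsignalized intersection, a driver on the minor road waits for a gap in the major stream that exceeds his critical headway $T$. Abhishek, Boon, Mandjes and Núñez-Queija [1] compare three ways of choosing $T$. It can be constant (B$_1$), sampled at each attempt (B$_2$, inconsistent drivers), or sampled once per driver (B$_3$, consistent drivers). Each has an impatient variant, in which $T$ decreases over the attempts. They show that the capacities are ordered, and that impatience can destroy the ordering.

Such comparisons keep the distribution or the mean of $T$ fixed, and neither is observed directly. What can be counted is the fraction $F(u)$ of the offered gaps of length $u$ that are accepted. Very different behaviors share the same acceptance curve $F$. They are then equally safe, in the sense that the critical headway in force at the moment of crossing has the same distribution. This raises the question of the present paper: *among all behaviors with a given acceptance curve, which cause the least and the most congestion, and how far apart are they?*

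Gap acceptance theory usually starts from a specified behavior and computes its capacity and delay [4], [5], [6]. The most general impatience models that we know of, those of [2] and [3], are also analyzed in this way. Ashworth [7] observed that cautious drivers are over-represented in the acceptance curve, and Blumenfeld and Weiss [8] examined the effect of replacing the curve by a step. We have not found earlier work that optimizes over the behaviors sharing a curve.

We work in the model of [1]. A short computation shows that the curve fixes the capacity, so the comparison is about delay. Our contribution is threefold. First, we find the best behavior for three levels of information.

| The driver knows | The best rule lowers $T$ with | It minimizes |
|---|---|---|
| his own attempts | the time at the head of the queue | the service time, in convex order |
| the past, except arrivals behind him | the time since joining the queue | the waiting time, in stochastic order |
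| the entire past | the number of cars behind him | the queue length, in stochastic order |

Second, we find the worst behavior at the first level, and prove a sharp comparison with B$_3$. At the other two levels we find the worst behavior below an explicit arrival rate, above which the mean delay has no upper bound. Third, we determine the minimal mean queue in heavy traffic, for curves that are not a single step. At the third level the exact asymptotics require bounded support or a Weibull-type tail.

Two other lines of work are related. Prescribing a law at a stopping time and optimizing that time in convex order is the idea behind the Root and Rost solutions of the Skorokhod embedding problem [9]. It suggested our formulation, although we use none of its results. In the control of queues, monotone service rates are known to minimize expected costs [10], [11]. Logarithmic delays also appear there, in trade-offs between delay and service cost; see [12], which builds on [13]. Those works price or constrain an average cost. Here a whole distribution is prescribed, and one rule is optimal for all cost functions in the relevant order.

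Section II describes the model. Section III derives the best and worst behaviors, and Section IV treats heavy traffic. Examples follow in Section V, and Section VI concludes.

## II. Preliminaries

Cars arrive on the major and minor roads as independent Poisson processes with rates $q>0$ and $\lambda>0$. Minor-road cars cross in order of arrival. The driver at the head of the queue makes a series of *attempts*. At the start of each he fixes a critical headway $T\in(0,\infty)$. Let $\tau$ be the time until the next major-road car. If $\tau<T$, the attempt fails and a new one starts when that car passes. Otherwise he leaves after time $T$, and the next driver, if any, starts his first attempt.

A *behavior* is a rule for choosing $T$ from the past and from independent randomization. We require that it starts afresh whenever a car arrives at an empty minor road. Given the past and $T$, the gap $\tau$ is exponential with rate $q$. We distinguish three nested classes.

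- **C$_1$.** The drivers use independent copies of one rule, which depends only on the driver's own attempts and private randomization. This class contains B$_1$, B$_2$ and B$_3$, with or without impatience.
- **C$_2$.** A driver may use the whole past, except the arrival times of the cars that came after him.
- **C$_3$.** A driver may use the whole past.

A behavior is *stable* if the number of attempts in a busy period has finite mean. The system is then regenerative with cycles of finite mean length, so long-run averages exist. We write $L$ for the number of cars on the minor road at a typical time. For a typical car, $W$ is the time until it reaches the head of the queue, and the service time $Y$ is the time it spends there. A *typical attempt* refers to the long-run average over all attempts.

The *acceptance curve* $F$ is the distribution function of $T$ at a typical attempt. Since $\tau$ is independent of $T$, it is also the probability that an offered gap of length $u$ is accepted. Here the remainder of a gap, seen at a first attempt, counts as a gap. For a distribution $F$ on $(0,\infty)$, let C$_i(F)$ be the set of stable behaviors in C$_i$ with curve $F$. Put $\bar F=1-F$ and

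$$
p=\int e^{-qx}F(dx),\qquad \bar\lambda=\frac{qp}{1-p},\qquad \rho=\frac{\lambda}{\bar\lambda},\qquad b=\sup\{u:\bar F(u)>0\}.
$$

**Lemma 1 (capacity).** *The set C$_i(F)$ is nonempty if and only if $\rho<1$. For every behavior in it, attempts occur at rate $\lambda/p$, and*

$$
\mathbb E[Y]=1/\bar\lambda,\qquad \mathbb P(L>0)=\rho,\qquad \mathbb E[L]=\rho+\lambda\,\mathbb E[W].
$$

*Proof.* A typical attempt succeeds with probability $p$ and has mean duration $\mathbb E[\min(\tau,T)]=(1-p)/q$. Each car has exactly one success, so there are $1/p$ attempts per car and $\mathbb E[Y]=(1-p)/(qp)$. The other two identities are Little's law. Idle periods have positive mean, so $\rho<1$. Conversely, if $\rho<1$, then B$_2$ with distribution $F$ gives a stable M/G/1 queue with curve $F$. ∎

Thus the classical capacity formula for B$_2$ holds for every behavior, once it is applied to the acceptance curve. A similar averaging identity for restarted algorithms appears in [14]. In C$_2$ and C$_3$ the curve of a fixed rule can depend on $\lambda$, so there $\bar\lambda$ should be read as the supremum of the arrival rates compatible with $F$.

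The critical headway $A$ at a typical *successful* attempt has the law

$$
\mathbb P(A\in dx)=p^{-1}e^{-qx}F(dx). \tag{1}
$$

Fixing $F$ is therefore equivalent to fixing the law of $A$. In particular, consistent drivers produce the curve $F$ when they sample their critical headways from (1); compare [7]. We write $Y_{\rm con}$ and $W_{\rm con}$ for their service and waiting times.

As usual, $X\le_{\rm st}X'$ means that $\mathbb P(X>t)\le\mathbb P(X'>t)$ for all $t$. The convex order $X\le_{\rm cx}X'$ means that the means agree and $\mathbb E[(X-t)^+]\le\mathbb E[(X'-t)^+]$ for all $t$. From now on we assume $\rho<1$.

## III. Analysis of queue lengths and delays

### A. A balance equation

With each class we associate a *state* $V$ of the driver at the head. During the first $u$ time units of an attempt the state grows by an amount $\Gamma(u)$, and we write $\mathbb E[e^{-s\Gamma(u)}]=e^{-\psi(s)u}$. We also need two constants $c$ and $\delta$.

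| $i$ | State $V$ | $\Gamma(u)$ | $\psi(s)$ | $c$ | $\delta$ |
|---|---|---|---|---|---|
| 1 | time at the head | $u$ | $s$ | $q$ | $p$ |
| 2 | time since joining the queue | $u$ | $s$ | $q+\lambda$ | $p(1-\rho)$ |
| 3 | number of cars behind | Poisson$(\lambda u)$ | $\lambda(1-e^{-s})$ | $q+\lambda$ | $p(1-\rho)$ |

In all three cases

$$
c\int_0^\infty e^{-qu}\bar F(u)\,du=\frac{c(1-p)}q=1-\delta. \tag{2}
$$

Let $(V,T)$ be the state and the critical headway at the start of a typical attempt. In all formulas, $\Gamma$ is independent of this pair.

**Lemma 2.** *For every behavior in C$_i(F)$ and all $t\ge0$,*

$$
\mathbb P(V\le t)=\delta+c\int_0^\infty e^{-qu}\,\mathbb P\big(V+\Gamma(u)\le t,\ T>u\big)\,du, \tag{3}
$$

*and*

$$
\frac{\lambda}{pc}\,\mathbb P(V>t)=
\begin{cases}
\lambda\,\mathbb E[(Y-t)^+], & i=1,\\
\mathbb P(W>t), & i=2,\\
\mathbb P(L>t+1), & i=3.
\end{cases} \tag{4}
$$

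*Proof.* Let $h(t)$ be the fraction of time during which the minor road is occupied and the state exceeds $t$. For $i=1$ and $i=3$ this is the right-hand side of (4), by the definition of the state.

For $i=2$ we have $h(t)=\lambda\,\mathbb E[(W+Y-t)^+-(W-t)^+]$. Let $S_n=W_n+Y_n$ be the sojourn time of car $n$, and let $I_n$ be the time between the arrivals of cars $n$ and $n+1$. Then $W_{n+1}=(S_n-I_n)^+$. In class C$_2$, the variable $I_n$ is independent of the pair formed by $S_n$ and the event that car $n$ belongs to the first busy period. For fixed $x\ge 0$,

$$
\lambda\,\mathbb E\big[(x-t)^+-(x-I_n-t)^+\big]=1-e^{-\lambda(x-t)^+}=\mathbb P(x-I_n>t).
$$

Apply this with $x=S_n$ and sum over the cars of the first busy period. The first car of this period and the first car of the next both have waiting time zero. Hence $W_{n+1}$ may be replaced by $W_n$ in the sums, which gives $h(t)=\mathbb P(W>t)$.

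We now count the attempts that start in a state above $t$. Every major-road car that passes an occupied minor road starts an attempt. Poisson arrivals see time averages, so such attempts contribute the rate $qh(t)$. All other attempts are first attempts.

- For $i=1$, first attempts start in state $0$ and contribute nothing.
- For $i=2$, they contribute $\lambda\mathbb P(W>t)=\lambda h(t)$.
- For $i=3$, they correspond to departures that leave more than $t+1$ cars. These are as frequent as arrivals that find more than $t+1$ cars, so they also contribute $\lambda h(t)$.

Therefore $(\lambda/p)\,\mathbb P(V>t)=c\,h(t)$, which proves (4).

Finally, adding up the time spent above $t$ within each attempt gives

$$
h(t)=\frac\lambda p\int_0^\infty e^{-qu}\,\mathbb P\big(V+\Gamma(u)>t,\ T>u\big)\,du .
$$

Combining the last two identities with (2) gives (3). ∎

The next lemma shows that (3) is the only restriction on the pair $(V,T)$.

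**Lemma 3.** *Let $(V,T)$ be any random pair that satisfies (3), with $T\sim F$ and $0\le V<\infty$, and with $V$ integer-valued if $i=3$. Consider the behavior that, in state $v$, samples its critical headway from the conditional law of $T$ given $V=v$. It belongs to C$_i(F)$, and its typical attempt is distributed as $(V,T)$.*

*Proof.* The states at successive attempts form a Markov chain. Suppose that an attempt ends in state $x$. After a failure the next state is $x$. After a success it is $0$, $(x-I)^+$ or $(x-1)^+$, for $i=1,2,3$ respectively, where $I$ is an independent exponential variable with rate $\lambda$.

We first show that the law of $V$ is invariant. For $s>0$ put

$$
f(s)=\mathbb E[e^{-sV}],\qquad \sigma(s)=\mathbb E\big[e^{-sV-(q+\psi(s))T}\big],\qquad g(s)=\mathbb E\Big[e^{-sV}\!\int_0^Te^{-(q+\psi(s))u}du\Big].
$$

Then $f-\sigma=(q+\psi)g$, and (3) says that $f=\delta+cg$. Failures contribute $qg$ to the transform of the next state. We must therefore show that successes contribute $\delta+(c-q)g$.

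For $i=1$ they contribute $p=\delta$, as required. For $i=2,3$ the two identities give $\sigma=\delta+(\lambda-\psi)g$, and $\sigma$ is the transform of the final state on the event of success. For $i=2$ we have $\sigma(\lambda)=\delta$ and, for $s\ne\lambda$,

$$
\mathbb E[e^{-s(x-I)^+}]=\frac{\lambda e^{-sx}-se^{-\lambda x}}{\lambda-s}.
$$

The contribution is thus $(\lambda\sigma(s)-s\delta)/(\lambda-s)=\delta+\lambda g(s)$. For $i=3$ we have $\sigma(s)=\delta+\lambda e^{-s}g(s)$, so a success with final state $0$ has probability $\sigma(\infty)=\delta$. The contribution is $\delta+e^s(\sigma(s)-\delta)=\delta+\lambda g(s)$. This proves invariance.

State $0$ can be reached from every state. For a chain with such a state and an invariant probability law, the mean return time to that state is finite, and the invariant law is the normalized occupation measure of an excursion [15, Sections 10.1–10.2]. The long-run law of the attempts is therefore that of $(V,T)$.

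It remains to check stability. For $i=1$ an excursion consists of the attempts of one driver, and we obtain an M/G/1 queue with load $\rho<1$. For $i=2,3$, each attempt in state $0$ ends the busy period with the same positive probability. In both cases Wald's identity shows that a busy period contains a finite mean number of attempts. ∎

### B. The best behavior

Given the marginals of $V$ and $T$, the right-hand side of (3) is largest when long critical headways are paired with low states. This leads to the equation

$$
a(t)=\delta+c\int_0^\infty e^{-qu}\,\mathbb E\big[\min\{a(t-\Gamma(u)),\bar F(u)\}\big]\,du,\qquad t\ge0, \tag{5}
$$

where $a=0$ on $(-\infty,0)$. For $0<y<1$, let $x(y)=\inf\{u:\bar F(u)\le y\}$. This function is non-increasing.

**Theorem 1.** *For $i=1,2,3$, equation (5) has a unique solution $a_i$ among the distribution functions on $[0,\infty)$, or on the nonnegative integers if $i=3$. Let R$_i$ be the rule that, in state $v$, draws $U$ uniformly from $[a_i(v-),a_i(v)]$ and uses $T=x(U)$. Then R$_i$ belongs to C$_i(F)$. If its performance measures are marked by a star, then*

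$$
\begin{aligned}
Y_1^*\le_{\rm cx}Y\ \text{ and }\ W_1^*\le_{\rm st}W&\qquad\text{for every behavior in } \mathrm C_1(F),\\
W_2^*\le_{\rm st}W&\qquad\text{for every behavior in } \mathrm C_2(F),\\
L_3^*\le_{\rm st}L&\qquad\text{for every behavior in } \mathrm C_3(F).
\end{aligned}
$$

*In particular, R$_i$ minimizes $\mathbb E[W]$ and $\mathbb E[L]$ over C$_i(F)$.*

States with $a_i(v-)=1$ are almost surely never visited, and the rule may be chosen arbitrarily there.

*Proof.* Write $\mathcal Ka$ for the right-hand side of (5). The operator $\mathcal K$ is monotone. By (2), it preserves the set of non-decreasing right-continuous functions from $[0,\infty)$ to $[0,1]$. The iterates $\mathcal K^n1$ therefore decrease to a function $a_i$ in this set, and $a_i$ solves (5) by dominated convergence. For $i=3$ it is constant on each interval $[n,n+1)$.

Let $a$ be the distribution function of $V$ under any behavior in C$_i(F)$. The Fréchet bound

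$$
\mathbb P(V\le t,\ T>u)\le\min\{a(t),\bar F(u)\} \tag{6}
$$

and (3) give $a\le\mathcal Ka$. Hence $a\le\mathcal K^n1$ for all $n$, and so $a\le a_i$. Since C$_i(F)$ is nonempty, this also shows that $a_i(\infty)=1$.

Let $v(y)=\inf\{t:a_i(t)\ge y\}$, and let $U$ be uniform on $(0,1)$. The pair $(v(U),x(U))$ has marginals $a_i$ and $F$, and it attains equality in (6). By (5) it satisfies (3). Lemma 3 shows that it is the typical attempt of a behavior in C$_i(F)$, and this behavior is R$_i$.

The inequalities for $Y_1^*$, $W_2^*$ and $L_3^*$ now follow from $a\le a_i$, (4) and Lemma 1. In class C$_1$, the Pollaczek–Khinchine formula represents $W$ as a geometric sum, with parameter $\rho$, of independent variables with tail $\bar\lambda\,\mathbb E[(Y-t)^+]$. This gives $W_1^*\le_{\rm st}W$. The claim about means follows from Lemma 1.

For $i=1,2$, two solutions of (5) satisfy $|a-\tilde a|(t)\le c\int_0^t|a-\tilde a|(u)\,du$, so they agree by Gronwall's inequality. For $i=3$, move the term with $\Gamma(u)=0$ to the left. For integers $n\ge0$ this gives

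$$
\Psi(a(n))=\delta+\sum_{j=1}^n\int_0^\infty ce^{-cu}\frac{(\lambda u)^j}{j!}\min\{a(n-j),\bar F(u)\}\,du, \tag{7}
$$

where

$$
\Psi(y)=\int_0^\infty ce^{-cu}\big(y-\bar F(u)\big)^+du .
$$

As $\Psi$ is strictly increasing on $[0,1]$, equation (7) determines $a(0),a(1),\dots$ in turn. ∎

Under each R$_i$ the critical headway is non-increasing in the state, so the best drivers are impatient. For $i=1,2$, equation (5) shows that $a_i$ is continuous on $(0,\infty)$. The rule is then deterministic, $T=x(a_i(v))$, except in state $0$. The rule R$_1$ does not depend on $\lambda$.

### C. The worst behavior

Let $\lambda_b=q/(e^{qb}-1)$, with $\lambda_b=0$ if $b=\infty$. This is the capacity when every driver insists on the largest critical headway.

**Theorem 2.** *(a) Suppose that $i=1$, or that $i\in\{2,3\}$ and $\lambda<\lambda_b$. Then C$_i(F)$ contains a behavior for which the inequalities of Theorem 1 for that class are reversed. Its critical headway is non-decreasing in the state.*

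*(b) If $\lambda_b<\lambda<\bar\lambda$, then $\mathbb E[W]$ is unbounded over C$_2(F)$, and hence over C$_3(F)$.*

*Proof.* (a) Replace (6) by the lower Fréchet bound $\mathbb P(V\le t,T>u)\ge(a(t)-F(u))^+$, and change $\mathcal K$ accordingly. The iterates $\mathcal K^n0$ increase to a non-decreasing fixed point $\underline a$. It lies below the distribution function of $V$ under every behavior in C$_i(F)$. It is right-continuous: for $i=1,2$ the iterates converge locally uniformly by the usual Picard estimate, and for $i=3$ they are constant on each $[n,n+1)$.

Let $\alpha=\underline a(\infty)\le 1$. Letting $t\to\infty$ in the fixed-point equation and using (2) gives

$$
1-\alpha=c\int_0^be^{-qu}\min\{1-\alpha,\bar F(u)\}\,du .
$$

If $\alpha<1$, the right-hand side is strictly smaller than $1-\alpha$. For $i=1$ this holds because $c=q$ and $\bar F(u)\to0$. For $i=2,3$ it holds because $\lambda<\lambda_b$ means $c\int_0^be^{-qu}du<1$. Hence $\alpha=1$.

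With $\underline v$ the quantile function of $\underline a$, the pair $(\underline v(U),x(1-U))$ attains the lower Fréchet bound. Lemma 3 and (4) complete the proof as before.

(b) Put $p_0=\lambda/(q+\lambda)$. Then $\rho<1$ means $p>p_0$, and $\lambda>\lambda_b$ lets us choose $b'<b$ with $e^{-qb'}<p_0$. Let $F_1$ be a mixture of $F$ and of $F$ conditioned on $(b',\infty)$. We can choose the mixture so that its success probability $p_1$ lies in $(p_0,p)$, arbitrarily close to $p_0$.

Put $\varepsilon=\bar F(b')/2$. Then $F=(1-\varepsilon)F_0+\varepsilon F_1$, where $F_0$ is a distribution with success probability above $p$. At the start of each busy period, toss a coin to decide whether all its drivers follow B$_2$ with $F_0$ or with $F_1$. Both options are stable, so the bias can be chosen to make a fraction $\varepsilon$ of all attempts use $F_1$. This behavior lies in C$_2(F)$.

A fraction $\varepsilon p_1/p\ge\varepsilon p_0$ of the cars then experiences an M/G/1 queue whose load $\rho_1$ tends to $1$ as $p_1\downarrow p_0$. Their mean waiting time is at least $\rho_1^2/(2\lambda(1-\rho_1))$, which tends to infinity. ∎

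### D. Comparison with consistent drivers

Within C$_1$, the familiar model B$_3$ gives nearly the worst mean delay.

**Theorem 3.** *Consider a behavior in C$_1(F)$.*

*(a) If each driver's critical headways are almost surely non-increasing, then $Y\le_{\rm cx}Y_{\rm con}$ and $W\le_{\rm st}W_{\rm con}$.*

*(b) In all cases $\mathbb E[W]\le2\,\mathbb E[W_{\rm con}]$. No constant smaller than $2$ is valid for all curves $F$.*

*Proof.* (a) Write $(Y-t)^+=\int_0^Y1\{Y-u>t\}\,du$, and split the integral over the attempts. For an attempt with critical headway $x$, let $Y(x)$ be the time from its start until departure if the driver were to keep $x$ from then on. His later critical headways are at most $x$, so his actual remaining time is at most $Y(x)$. The conditional mean contribution of the attempt is thus at most

$$
\phi(x)=\mathbb E\int_0^{\min(\tau,x)}1\{Y(x)-u>t\}\,du .
$$

Hence $\mathbb E[(Y-t)^+]\le p^{-1}\int\phi\,dF$, with equality for consistent drivers. The claim for $W$ follows as in Theorem 1.

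(b) Choose the time unit so that $q=1$. Since $\mathbb E[W]=\lambda\mathbb E[Y^2]/(2(1-\rho))$, it suffices to compare second moments. The argument resembles the proof of Hardy's inequality.

By (4), $\mathbb P(V>t)=p\,\mathbb E[(Y-t)^+]$. The successful attempt starts in state $Y-A$. As in (1), the law of $(Y-A,A)$ is that of $(V,T)$ weighted by $e^{-T}/p$. Consequently

$$
\mathbb E[(Y-t)^+]=\mathbb E\big[e^A\,1\{Y-A>t\}\big]. \tag{8}
$$

Integration over $t$ gives $\mathbb E[Y^2]=2\,\mathbb E[(Y-A)e^A]$. For consistent drivers $\mathbb E[Y\mid A]=e^A-1$, so

$$
\mathbb E[Y_{\rm con}^2]=2\,\mathbb E\big[e^A(e^A-1-A)\big]. \tag{9}
$$

We may assume that this is finite, so that $\mathbb E[e^{2A}]<\infty$. Integrating (8) over $[0,m]$ gives $\mathbb E[\min(Y,m)^2]\le2\,\mathbb E[\min(Y,m)e^A]$. The Cauchy–Schwarz inequality and $m\to\infty$ then show that $\mathbb E[Y^2]\le4\,\mathbb E[e^{2A}]<\infty$. Using $\mathbb E[Y]=1/p-1=\mathbb E[e^A-1]$, we obtain

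$$
\begin{aligned}
\mathbb E[Y^2]&=2\,\mathbb E[Y(e^A-1)]+2\,\mathbb E[e^A-1-Ae^A]\\
&\le\tfrac12\mathbb E[Y^2]+2\,\mathbb E\big[(e^A-1)^2+e^A-1-Ae^A\big]\\
&=\tfrac12\mathbb E[Y^2]+\mathbb E[Y_{\rm con}^2].
\end{aligned}
$$

This proves the bound.

For sharpness, take $\lambda<1$ and let every driver use $T_k=\log(1+k/m)$ at his $k$th attempt, where $m>2$. His number of attempts $N$ satisfies

$$
\mathbb P(N>k)=\prod_{j=1}^k\frac j{j+m}.
$$

This is of order $k^{-m}$, and it increases to $2/((k+1)(k+2))$ as $m\downarrow2$. So $\mathbb E[N]\le2$, while $\mathbb E[N^2]$ is finite and tends to infinity.

The number of major-road cars in $[0,Y]$ is $N-1$. Wald's identities give $\mathbb E[(N-1-Y)^2]=\mathbb E[Y]=\mathbb E[N]-1\le1$. The queue is therefore stable, and $\mathbb E[Y^2]\sim\mathbb E[N^2]$ as $m\downarrow2$. On the other hand $e^A=1+N/m$, so (9) gives

$$
\mathbb E[Y^2_{\rm con}]\le2\,\mathbb E[(1+N/m)^2]\sim\tfrac12\mathbb E[N^2].
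$$

The ratio of the second moments thus tends to $2$. ∎

## IV. Impact of driver information in heavy traffic

We now fix $q$ and a curve $F$ that is not concentrated at one point, and let $\lambda\uparrow\bar\lambda$. The rules R$_2$ and R$_3$ are recomputed for each $\lambda$, so that the curve remains $F$. Put

$$
\ell=\log\frac1{1-\rho},\qquad \kappa=q+\bar\lambda=\frac q{1-p},
$$

and define $\theta$ by

$$
\kappa\int_0^be^{-(q+\theta)u}\,du=1 .
$$

The left-hand side decreases in $\theta$. It equals $(1-e^{-qb})/(1-p)>1$ at $\theta=0$, and $1-e^{-\kappa b}$ at $\theta=\bar\lambda$. Hence $0<\theta\le\bar\lambda$, with $\theta=\bar\lambda$ exactly when $b=\infty$.

**Theorem 4.** *Let $F$ not be concentrated at one point. As $\lambda\uparrow\bar\lambda$, the minimal mean queue lengths behave as follows.*

*(a) $\mathbb E[L_1^*]\sim C/(1-\rho)$, where $C=\bar\lambda^2\,\mathbb E[(Y_1^*)^2]/2\in[\tfrac12,\infty)$.*

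*(b) $\mathbb E[L_2^*]\sim(\bar\lambda/\theta)\,\ell$.*

*(c) If $b<\infty$, then $\mathbb E[L_3^*]\sim\ell\big/\log\big(\bar\lambda/(\bar\lambda-\theta)\big)$. If $b=\infty$, then $\mathbb E[L_3^*]=o(\ell)$.*

*(d) If $-\log\bar F(u)\sim\gamma u^\beta$ as $u\to\infty$, with $\beta,\gamma>0$, then $\mathbb E[L_3^*]\sim\Phi(\ell)$, where*

$$
\Phi(\ell)=
\begin{cases}
\dfrac{\beta\,\gamma^{1/\beta}}{(\beta-1)\kappa}\,\ell^{\,1-1/\beta}, & \beta>1,\\[3mm]
\dfrac{\log\ell}{\log(1+\kappa/\gamma)}, & \beta=1,\\[3mm]
\dfrac{\log\log\ell}{\log(1/\beta)}, & \beta<1.
\end{cases}
$$

*Proof.* Part (a) is the Pollaczek–Khinchine formula, since $Y_1^*$ does not depend on $\lambda$. Jensen's inequality gives $C\ge\frac12$. By Theorem 1, the second moment of $Y_1^*$ is at most that under B$_2$. The latter is finite, because the B$_2$ transform $(s+q)\mathbb E[e^{-(s+q)T}]/(s+q\,\mathbb E[e^{-(s+q)T}])$ from [1] is analytic at $s=0$.

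For the other parts, let $i\in\{2,3\}$ and $a=a_i$, and let $(V,T)=(v(U),x(U))$ as in the proof of Theorem 1. We have $c\to\kappa$, $\lambda/(pc)\to1$ and $\log(1/\delta)=\ell+O(1)$. By (4) and Lemma 1,

$$
\mathbb E[L_2^*]-\rho\sim\bar\lambda\,\mathbb E[V]\quad(i=2),\qquad \mathbb E[L_3^*]-\rho\sim\mathbb E[V]\quad(i=3). \tag{10}
$$

We first show that $V$ stays close to each of its quantiles, and then estimate a low quantile.

**Step 1 (concentration).** We claim that for each fixed $\eta\in(0,1)$,

$$
\mathbb E\,|V-v(\eta)|=O(1). \tag{11}
$$

Let $w(y)=c(1-e^{-qx(y)})/q$. This function is non-increasing and not almost everywhere constant, and it depends on $\lambda$ only through $c$. Its integral over $(0,1)$ is $1-\delta\to1$. Hence its average $w_-$ over $(0,\eta)$ tends to a limit above $1$, and its average $w_+$ over $(\eta,1)$ tends to a limit below $1$.

For a bounded function $f$ with Lipschitz constant $1$, equation (3) gives

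$$
\big|\mathbb E[f(V)]-\delta f(0)-\mathbb E[f(V)w(U)]\big|\le c\int_0^\infty e^{-qu}\,\mathbb E[\Gamma(u)]\,du\le C_0,
$$

where $C_0$ does not depend on $\lambda$.

First take $f(t)=\min\{(t-v(\eta))^+,m\}$. Then $f(0)=0$, and $f(v(y))$ is non-decreasing in $y$ and vanishes for $y\le\eta$. Chebyshev's integral inequality on $(\eta,1)$ gives $\mathbb E[f(V)w(U)]\le w_+\mathbb E[f(V)]$. Letting $m\to\infty$, we find $\mathbb E[(V-v(\eta))^+]\le C_0/(1-w_+)$.

Next take $f(t)=(v(\eta)-t)^+$. The same inequality on $(0,\eta)$ gives $\mathbb E[f(V)w(U)]\ge w_-\mathbb E[f(V)]$, so $\mathbb E[(v(\eta)-V)^+]\le C_0/(w_--1)$. This proves (11).

**Step 2 (exponential growth of $a$).** Let $s^*=\theta$ for $i=2$, and $s^*=\log(\bar\lambda/(\bar\lambda-\theta))\in(0,\infty]$ for $i=3$. At $\lambda=\bar\lambda$ we have $\psi(s^*)=\theta$. The limit of $c\int_0^be^{-(q+\psi(s))u}du$ is therefore below $1$ for $s>s^*$, and above $1$ for $0<s<s^*$.

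Let $s>s^*$, so that this expression is at most some $r<1$ for $\lambda$ near $\bar\lambda$. Put $m=\sup_{t\ge0}e^{-st}a(t)\le1$. The minimum in (5) vanishes for $u\ge b$ and is at most $a(t-\Gamma(u))$ otherwise. Thus $m\le\delta+rm$, and

$$
\eta\le a(v(\eta))\le\frac{\delta\,e^{sv(\eta)}}{1-r}.
$$

It follows that $v(\eta)\ge\ell/s-O(1)$.

Now let $0<s<s^*$. Choose $b'<b$, $J<\infty$ and $r>1$ such that, for $\lambda$ near $\bar\lambda$,

$$
c\int_0^{b'}e^{-qu}\,\mathbb E\big[e^{-s\Gamma(u)}1\{\Gamma(u)\le J\}\big]\,du\ge r .
$$

Take $\eta=\bar F(b')/2$, and suppose that $v(\eta)>J$. Let $m$ be the infimum of $e^{-st}a(t)$ over $0\le t<v(\eta)$. It is positive because $a\ge\delta$.

For $t\le J$ we have $e^{-st}a(t)\ge\delta e^{-sJ}$. For $J<t<v(\eta)$ and $u\le b'$, the minimum in (5) equals $a(t-\Gamma(u))$, so $e^{-st}a(t)\ge rm$. Since $r>1$, it follows that $m\ge\delta e^{-sJ}$. As $a\le1$, we conclude that

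$$
v(\eta)\le J+s^{-1}\log(1/\delta)=\ell/s+O(1).
$$

This bound also holds if $v(\eta)\le J$.

By (11), the two estimates give $\mathbb E[V]/\ell\to1/s^*$. Together with (10), this proves (b) and (c).

**Step 3 (Weibull-type tails).** Let $i=3$. Put $z_n=-\log a(n)$ for $n\ge0$, and $z_{-1}=-\log\delta$. There is a constant $C_1$, independent of $n\ge0$ and of $\lambda\in[\bar\lambda/2,\bar\lambda)$, such that

$$
C_1^{-1}e^{-z_{n-1}}\le\Psi(e^{-z_n})\le C_1e^{-z_{n-1}}. \tag{12}
$$

For $n=0$ this is immediate from (7). For $n\ge1$, the lower bound follows from the term $j=1$ and $\min\{y,\bar F(u)\}\ge y\bar F(u)$. The upper bound holds because the right-hand side of (7) is at most $(1+\lambda/q)\,a(n-1)$.

The definition of $\Psi$ gives

$$
\tfrac12y\,e^{-c\,x(y/2)}\le\Psi(y)\le y\,e^{-c\,x(y)},
$$

and the tail assumption gives $x(e^{-z})\sim(z/\gamma)^{1/\beta}$. Taking logarithms in (12), we find

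$$
z_{n-1}-z_n=(1+o(1))\,\kappa\,(z_n/\gamma)^{1/\beta}
$$

as $z_n\to\infty$ and $\lambda\to\bar\lambda$, uniformly in $n$. In the same sense $\Phi(z_{n-1})-\Phi(z_n)\to1$:

- for $\beta>1$, because $z_{n-1}/z_n\to1$ and $\Phi'(z)=(\gamma/z)^{1/\beta}/\kappa$;
- for $\beta=1$, because $z_{n-1}/z_n\to1+\kappa/\gamma$;
- for $\beta<1$, because $\log z_{n-1}/\log z_n\to1/\beta$.

Given $\varepsilon>0$, choose $\eta$ so small that these differences lie in $[1-\varepsilon,1+\varepsilon]$ whenever $a(n)<\eta$ and $\lambda$ is near $\bar\lambda$. Let $k=v(\eta)$. Eventually $k\ge1$, because $\Psi(a(0))=\delta\to0$. Summing over $0\le n<k$ gives

$$
(1-\varepsilon)k\le\Phi(z_{-1})-\Phi(z_{k-1})\le(1+\varepsilon)k .
$$

By (12), $\Psi(\eta)/C_1\le a(k-1)<\eta$, so $\Phi(z_{k-1})=O(1)$. Moreover $\Phi(z_{-1})\sim\Phi(\ell)$. Since $\varepsilon$ is arbitrary, (10) and (11) give (d). ∎

The proof also shows why the queue becomes so short. The curve forces the minor road to be empty for only a fraction $1-\rho$ of the time. With independent service times, this requires excursions of the queue of order $1/(1-\rho)$. The rules R$_2$ and R$_3$ use their long critical headways when the queue is short, which keeps it from emptying. They use their short ones when it is long, which keeps it from growing.

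## V. Numerical results and practical examples

### A. Example 1: slow and fast drivers

We take the data of Example 1 in [1], where $T$ is $6.22$ s or $14$ s with probabilities $0.9$ and $0.1$, and we set $q=720$ veh/h. The capacity is about $260$ veh/h under B$_2$ and $191$ veh/h under B$_3$. However, the inconsistent drivers reject $10\%$ of the gaps between $6.22$ s and $14$ s, whereas by (1) the consistent drivers reject $34.5\%$ of them. By Lemma 1, this accounts for the entire difference in capacity.

Now fix the curve of the consistent drivers, for which $\theta/\bar\lambda\approx0.845$. The following behaviors all have this curve.

| Behavior | $\mathbb E[L]$ as $\rho\uparrow1$ (constants rounded) |
|---|---|
| consistent | $1.7/(1-\rho)$ |
| inconsistent | $0.80/(1-\rho)$ |
| R$_2$ | $1.18\,\log(1/(1-\rho))$ |
| R$_3$ | $0.54\,\log(1/(1-\rho))$ |

### B. Example 2: exponential and normal curves

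Let $\bar F(u)=e^{-\gamma u}$, so that $\bar\lambda=\gamma$ for every $q$. Inconsistent drivers form an M/M/1 queue, with $\mathbb E[L]=\rho/(1-\rho)$. For consistent drivers with the same curve, (9) gives

$$
\mathbb E[L]=\rho+\frac{\gamma+q}{\gamma-q}\cdot\frac{\rho^2}{1-\rho}
$$

if $q<\gamma$, and $\mathbb E[L]=\infty$ otherwise. Theorem 4 gives

$$
\mathbb E[L_2^*]\sim\log\frac1{1-\rho},\qquad \mathbb E[L_3^*]\sim\frac{\log\log(1/(1-\rho))}{\log(2+q/\gamma)} .
$$

For $q\ge\gamma$, the same flows and the same acceptance curve are thus compatible both with an infinite mean queue and with a doubly logarithmic one.

A probit fit corresponds to a normal curve with some variance $\sigma^2$, conditioned on positive values. Here Theorem 4(d) applies with $\beta=2$ and $\gamma=1/(2\sigma^2)$, and gives $\mathbb E[L_3^*]\sim\sqrt{2\ell}/(\kappa\sigma)$.

## VI. Concluding remarks

In the model of [1], the capacity effects of resampling and impatience are entirely due to changes in the acceptance curve. At a fixed curve, behavior still has a large effect on delay, and a suitable form of impatience is optimal. If drivers react only to their own attempts, fitting the consistent model to the observed curve underestimates the mean waiting time by at most a factor of two. In the larger classes, and for $\lambda>\lambda_b$, the curve gives no upper bound on it.

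Our bounds also hold for mixed vehicle types, since an independently drawn type is a form of private randomization. Attaining them may require every driver to be able to use any critical headway in the support of $F$. We have not treated the boundary case $\lambda=\lambda_b$ of Theorem 2. The proofs use the Poisson major stream and the convention that a car occupies its whole critical headway, so they do not cover platooning [2] or the reuse of part of that headway [3].
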